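# The Price of Monotonicity in Accelerated Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone variants of FISTA report decreasing costs by discarding the trial points at which the cost rises. We determine how many such points acceleration requires. Consider a convex function with an $L$-Lipschitz gradient plus a known convex regularizer, with a minimizer within distance $R$ of the starting point. Suppose that a method makes $N$ oracle calls and that the cost may increase from one call to the next at most $m<N$ times. In sufficiently high dimension, the best worst-case error is of order $LR^2/(N(m+1))$. Hence the rate $1/N^2$ requires a constant fraction of the steps to go uphill on some problems. The lower bound holds for arbitrary adaptive and randomized methods. It is attained, up to a constant, by a proximal-gradient method that converts each rejected trial into extra acceleration. For Hölder smoothness of any order $s>1$, with the corresponding derivatives available, the error is of order $LR^s/(N^{s-1}(m+1)^{s/2})$. The bounds match up to constants for $s\le2$, and up to a factor $\ln^{s-1}(m+2)$ for $s>2$.

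**Keywords:** proximal-gradient methods; monotone FISTA; variable acceleration; oracle complexity; tensor methods

## I. INTRODUCTION

Regularized image reconstruction, like many other estimation tasks, calls for a minimizer $x^*$ of

$$\Psi(x)=f(x)+\phi(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $f$ is convex and smooth, and $\phi$ is proper, closed and convex. Complex images are covered by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. We write $\Psi^*=\Psi(x^*)$.

When $\nabla f$ is Lipschitz, the proximal-gradient method never increases $\Psi$ and has error $O(1/N)$. FISTA [1] has error $O(1/N^2)$, but its cost oscillates. Monotone FISTA (MFISTA) [2] removes the oscillation from the reported sequence by rejecting unsuccessful trial points. Restarts [3] and line searches [4] serve a similar purpose.

Zibetti, Helou, Regatte and Herman [5] made the trials more ambitious. Their MFISTA with variable acceleration (MFISTA-VA) permits longer steps and an arbitrary additional candidate, and it turns the observed gains into momentum. Their work suggests a question about all such schemes: *how much speed can be bought with a given number of unsuccessful trials?*

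These devices still evaluate the function at points where it may have gone up. Nesterov remarks that descent is too costly a requirement for optimal methods [6, Section 2.2.1]. We know of no result that quantifies this cost. In particular, the known lower bounds leave open whether a few well-chosen uphill steps could give the full accelerated rate.

We show that they cannot. With $N$ evaluations, of which at most $m$ go uphill, the optimal error in high dimension is

$$\Theta\!\left(\frac{LR^2}{N(m+1)}\right). \tag{2}$$

Thus beating the gradient method by a factor $m$ takes about $m$ uphill steps, and that many suffice.

The law extends to other orders of smoothness $s$, where $s=2$ means a Lipschitz gradient and $s=3$ a Lipschitz Hessian. The optimal unrestricted exponent is $3s/2-1$. See [7, 8] for first-order methods and [9–12] for Lipschitz higher derivatives. Our bounds, which for $s>2$ match up to a logarithmic factor, split this exponent as

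$$3s/2-1=(s-1)+s/2 .$$

The first part is earned by the total number of steps. The second can be earned only through the allowance of uphill steps.

For $s=2$, even the optimal constant is known when uphill steps are unrestricted [13]. Recent lower bounds concern methods of a prescribed form, such as gradient descent with a step-size schedule [14] or anytime linear-span methods for the gradient norm [15]. We place no restriction on the form of the method.

Section II defines the model and states the main theorem. Section III presents two algorithms, which are analyzed in Section IV. Section V proves the lower bound. Sections VI and VII contain a discussion and a summary.

## II. REVIEW OF MFISTA AND THE ORACLE MODEL

Let $\operatorname{prox}_{h\phi}(x)$ minimize $\phi(w)+\|w-x\|^2/(2h)$ over $w$, and let $P_L(x)=\operatorname{prox}_{\phi/L}(x-\nabla f(x)/L)$. If $\nabla f$ is $L$-Lipschitz, then for all $x,y,w$,

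$$\Psi(P_L(x))-\Psi(w)\le \tfrac L2\left(\|x-w\|^2-\|P_L(x)-w\|^2\right), \tag{3}$$

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 . \tag{4}$$

See [1, Lemma 2.3] and [6, Theorem 2.1.5]. Taking $w=x$ in (3) shows that $P_L$ never increases the cost.

An MFISTA iteration evaluates $\nabla f$ at an extrapolated point $y$ and evaluates $\Psi$ at $P_L(y)$. It keeps the latter point only if it is no worse than the previous iterate. MFISTA-VA examines one more candidate. Our model records every point at which $f$ is examined.

Write $s=p+\nu$, with $p\ge1$ an integer and $0<\nu\le1$. The class $\mathcal P_s(L,R)$ consists of the problems (1), with a starting point $x_0\in\operatorname{dom}\phi$, for which

$$\|D^pf(x)-D^pf(y)\|\le L\|x-y\|^\nu\quad\text{for all }x,y,$$

and some minimizer satisfies $\|x_0-x^*\|\le R$. Norms are Euclidean or the induced operator norms.

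A *method* knows $\phi$. It makes queries $y_0=x_0,y_1,\dots,y_N$ and receives at each the value of $f$ and its derivatives up to order $p$. Each query, and the final output, may be any measurable function of earlier answers and a random seed. A method that stops early is regarded as repeating its last query. The *error* is the cost of the output minus $\Psi^*$.

For $k\ge1$, the query $y_k$ is

- *uphill* if $\Psi(y_k)>\Psi(y_{k-1})$;
- *rejected* if $\Psi(y_k)>\min_{i<k}\Psi(y_i)$.

Every uphill query is rejected. Below, $c$ and $C$ denote positive constants that depend only on $s$.

**Theorem 1.** *Let $s>1$, let $0\le m<N$ be integers, and put*

$$E=\frac{LR^s}{N^{s-1}(m+1)^{s/2}} .$$

*(a) There is a deterministic method that, on every problem in $\mathcal P_s(L,R)$, makes at most $m$ uphill queries and has error at most $CE$. For $s=2$ there is one that does not use $R$, makes at most $m$ rejected queries, and has error at most $6E$.*

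*(b) Let $d\ge CN^5$. Suppose that a randomized method makes at most $m$ uphill queries in expectation on every problem in $\mathcal P_s(L,R)$ with $\phi=0$. Then on one of these problems its expected error is at least $cE$ if $s\le2$, and at least $cE/\ln^{s-1}(m+2)$ if $s>2$.*

## III. THE PROPOSED ALGORITHMS

Algorithm 1 is for $s=2$. Its integer parameter $q\ge1$ limits rejections to one in every $q$ queries.

**Algorithm 1** Variable acceleration with rationed rejections

1. **for** $k=1$ to $q$, **set** $x_k=y_k=P_L(x_{k-1})$
2. **set** $v=x_q$ and $\tau=q$
3. **for** $k=q+1,q+2,\dots$ **do**
4. &emsp;**if** one of the preceding $q-1$ queries was rejected, **set** $x_k=y_k=P_L(x_{k-1})$ and go to the next $k$
5. &emsp;**set** $b=\sqrt{q\tau}$, $\;w=\dfrac{bx_{k-1}+v}{b+1}$, $\;h=\dfrac{b}{(b+1)L}$
6. &emsp;**set** $y_k=\operatorname{prox}_{h\phi}(w-h\nabla f(x_{k-1}))$
7. &emsp;**set** $G=\nabla f(y_k)-\nabla f(x_{k-1})+(w-y_k)/h$
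8. &emsp;**if** $\Psi(y_k)\le\Psi(x_{k-1})$, **set** $x_k=y_k$ and $a=b/q$; **else set** $x_k=x_{k-1}$ and $a=b$
9. &emsp;**set** $v=v-(a/L)G$ and $\tau=\tau+a$
10. **end for**

An iteration uses one proximal operation and one query, since the gradient at $x_{k-1}$ is already known. The point $x_k$ is always a best query so far. The essential feature is Step 8, where a rejected trial receives $q$ times the weight of an accepted one.

Letting the observed cost determine the momentum is the idea of [5]. Reusing an old gradient in Step 6 is in the spirit of Popov's method [16], and learning from a rejected point recalls the null steps of bundle methods [17].

For general $s$, let $T_z$ be the Taylor polynomial of $f$ of degree $p$ at $z$. Taylor's theorem gives

$$|f(w)-T_z(w)|\le L\|w-z\|^s,\qquad \|\nabla f(w)-\nabla T_z(w)\|\le L\|w-z\|^{s-1}. \tag{5}$$

Fix an integer $n\ge1$, and let $Q$ be the closure of $\operatorname{dom}\phi$. For $y\in Q$, let $B$ be the closed ball with center $y$ and radius $\rho$. The procedure $\mathrm{Ball}(y,\rho)$ queries $z_0=y$ and then the regularized Taylor steps (cf. [18])

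$$z_{i+1}\in\arg\min_{w\in B}\left\{T_{z_i}(w)+2L\|w-z_i\|^s+\phi(w)\right\},\qquad 0\le i<2n. \tag{6}$$

It returns a point $z$ and an affine minorant $\ell$ of $\Psi$, as specified in Lemma 4. Using a ball constraint in place of a proximal penalty makes these steps monotone in $\Psi$ itself. Put

$$\kappa=2(2s+1)(6s)^{s-1},\qquad \sigma=3s/2-1,\qquad \Delta_j=(3/4)^j\,\kappa LR^s/n^{s-1}.$$

**Algorithm 2** Monotone runs separated by jumps

1. **set** $x$ to the point returned by $\mathrm{Ball}(x_0,R)$
2. **for** $j=0$ to $J-1$ **do**
3. &emsp;**set** $M=\lceil(8\Delta_0/\Delta_j)^{1/\sigma}\rceil$, $\;\lambda=\Psi(x)-\Delta_j/2$, $\;v=x_0$
4. &emsp;**repeat** Steps 5–7 a total of $3M$ times
5. &emsp;&emsp;**set** $(z,\ell)=\mathrm{Ball}(x+(v-x)/M,\;RM^{-3/2})$
6. &emsp;&emsp;**set** $v$ to its projection onto $\{w\in Q:\ell(w)\le\lambda\}$, if this set is nonempty
7. &emsp;&emsp;**set** $x$ to whichever of $x$ and $z$ has the smaller cost
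8. **end for**, and output $x$

This combines acceleration by ball oracles [19] with an accelerated level method [20]. The movement of level-set centers is also used to obtain acceleration in [21].

## IV. CONVERGENCE ANALYSIS

We begin with the inequality that justifies the large weight of a rejected trial.

**Lemma 2.** *Let $s=2$. In Steps 5–7 of Algorithm 1, write $x=x_{k-1}$ and $y=y_k$. For $0\le a\le b$ and $v^+=v-(a/L)G$,*

$$\tfrac L2\left(\|v-x^*\|^2-\|v^+-x^*\|^2\right)\ge a(\Psi(y)-\Psi^*)+ab(\Psi(y)-\Psi(x)). \tag{7}$$

*Proof:* Put $e=\nabla f(y)-\nabla f(x)$. The optimality condition of Step 6 gives $G-\nabla f(y)\in\partial\phi(y)$. Adding the corresponding subgradient inequality to (4) yields

$$\Psi(x)\ge\Psi(y)+\langle G,x-y\rangle+\|e\|^2/(2L).$$

By Steps 5 and 7,

$$v-y=(b+1)(w-y)-b(x-y)=(b/L)(G-e)-b(x-y).$$

Consequently,

$$\begin{aligned}\langle G,v-y\rangle&\ge b(\Psi(y)-\Psi(x))+\tfrac bL\left(\|G\|^2-\langle G,e\rangle+\tfrac12\|e\|^2\right)\\&\ge b(\Psi(y)-\Psi(x))+\tfrac b{2L}\|G\|^2 .\end{aligned}$$

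Also $\langle G,y-x^*\rangle\ge\Psi(y)-\Psi^*$. The left side of (7) equals $a\langle G,v-x^*\rangle-a^2\|G\|^2/(2L)$, so (7) follows from $a\le b$. ■

**Theorem 3.** *Let $s=2$. For every $k\ge1$, Algorithm 1 rejects fewer than $k/q$ of the queries $y_1,\dots,y_k$, and*

$$\Psi(x_k)-\Psi^*\le\frac{3qL\|x_0-x^*\|^2}{k^2}. \tag{8}$$

*Proof:* Steps 1 and 4 cause no rejection. Hence the $j$-th rejection has index at least $jq+1$, which proves the first claim.

Summing (3) with $w=x^*$ and using monotonicity gives, for $k\le q$,

$$k(\Psi(x_k)-\Psi^*)+\tfrac L2\|x_k-x^*\|^2\le\tfrac L2\|x_0-x^*\|^2 .$$

This proves (8) for $k\le q$. It also establishes, at $k=q$, the inequality

$$\tau(\Psi(x_k)-\Psi^*)+\tfrac L2\|v-x^*\|^2\le\tfrac L2\|x_0-x^*\|^2 . \tag{9}$$

Step 4 preserves (9). After an accepted trial $ab=\tau$, so the right side of (7) equals $(\tau+a)(\Psi(y)-\Psi^*)-\tau(\Psi(x)-\Psi^*)$. After a rejected trial it is at least $a(\Psi(x)-\Psi^*)$. In both cases (9) is preserved.

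It remains to bound $\tau$. We have $a=\gamma\sqrt\tau$, where $\gamma=q^{-1/2}$ on acceptance and $\gamma=q^{1/2}$ on rejection. Since $\gamma\le\sqrt\tau$, concavity of the square root gives

$$\sqrt{\tau+a}\ge\sqrt\tau+(\sqrt2-1)\gamma .$$

Suppose that Step 8 has produced $k_1$ acceptances and $k_2$ rejections by iteration $k$. Then $k\le q+k_1+qk_2$, and so

$$\sqrt\tau\ge\sqrt q+(\sqrt2-1)\frac{k_1+qk_2}{\sqrt q}\ge(\sqrt2-1)\frac{k}{\sqrt q}.$$

Now (9) gives (8), because $1/(2(\sqrt2-1)^2)<3$. ■

We turn to Algorithm 2.

**Lemma 4.** *The points (6) satisfy $\Psi(z_{i+1})\le\Psi(z_i)$. From the queries $z_0,\dots,z_{2n}$ one obtains a point $z$ and an affine function $\ell\le\Psi$ such that*

$$\Psi(z)\le\ell(w)+\kappa L\rho^s/n^{s-1}\qquad\text{for all }w\in B. \tag{10}$$

*Proof:* Let $r_i=\|z_{i+1}-z_i\|$. By (5) and (6),

$$\Psi(z_{i+1})+Lr_i^s\le\Psi(w)+3L\|w-z_i\|^s\qquad(w\in B). \tag{11}$$

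The choice $w=z_i$ proves monotonicity.

Let $\bar z$ minimize $\Psi$ over $B$, and let $\varepsilon_i=\Psi(z_i)-\Psi(\bar z)$. In (11) take $w=z_i+\theta(\bar z-z_i)$, with $\theta=1-(i/(i+1))^s\le s/(i+1)$. This gives

$$(i+1)^s\varepsilon_{i+1}\le i^s\varepsilon_i+3L(2s\rho)^s,$$

where the first term on the right is absent for $i=0$. Hence $\varepsilon_n\le3L(2s\rho)^s/n^{s-1}$. Since $L\sum_{i=n}^{2n-1}r_i^s\le\varepsilon_n$, one of these steps has $r_i\le6s\rho/n$. Let $z=z_{i+1}$ for such an $i$.

The interior of $B$ meets $\operatorname{dom}\phi$, so the subdifferential sum rule applies to the optimality condition of (6). With (5), it provides $G\in\nabla f(z)+\partial\phi(z)$ and a vector $\omega$ in the normal cone of $B$ at $z$ such that

$$\|G+\omega\|\le(2s+1)Lr_i^{s-1}.$$

Put $\ell(w)=\Psi(z)+\langle G,w-z\rangle$. For $w\in B$,

$$\langle G,w-z\rangle\ge\langle G+\omega,w-z\rangle\ge-2\rho(2s+1)L(6s\rho/n)^{s-1},$$

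which is (10). ■

**Lemma 5.** *After $J$ rounds, Algorithm 2 satisfies $\Psi(x)-\Psi^*\le\Delta_J$.*

*Proof:* For $J=0$, apply (10) with $w=x^*$. Suppose that the error is at most $\Delta_j$ when round $j$ begins. If $\Psi^*>\lambda$, it is already less than $\Delta_j/2$.

Otherwise every set in Step 6 contains $x^*$. The projection inequality then shows that the squared displacements of $v$ during the round sum to at most $R^2$. So at least $2M$ of the $3M$ displacements satisfy $\|v^+-v\|\le R/\sqrt M$.

For each of these, $w=x+(v^+-x)/M$ lies in the ball of Step 5. We have $\ell(x)\le\Psi(x)$, $\ell(v^+)\le\lambda$, and $\Delta_0M^{-3s/2}\le\Delta_j/(8M)$. Thus (10) gives

$$\Psi(z)\le\Psi(x)-\frac{\Psi(x)-\lambda}{M}+\frac{\Delta_j}{8M}.$$

While $\Psi(x)>\lambda+\Delta_j/4$, each such iteration lowers the cost by more than $\Delta_j/(8M)$. The round therefore ends with $\Psi(x)\le\lambda+\Delta_j/4$. The cost has then dropped by at least $\Delta_j/4$, so the error is at most $\Delta_{j+1}$. ■

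*Proof of Theorem 1(a):* For $s=2$, apply Theorem 3 with $q=\lceil N/(m+1)\rceil\le2N/(m+1)$.

For general $s$ and $N\le2$, one step (6) in the ball of radius $R$ about $x_0$ suffices, by (11). For $N\ge3$, define

$$K=\min\{m+1,\lfloor N/3\rfloor\}\ge\frac{m+1}5,\qquad n=\left\lfloor\frac N{3K}\right\rfloor\ge\frac N{6K}.$$

With $J$ rounds, Algorithm 2 calls $\mathrm{Ball}$ at most $C(4/3)^{J/\sigma}$ times. Choose the largest $J\ge0$ that needs at most $K$ calls. Then $K\le C(4/3)^{(J+1)/\sigma}$, and the error is at most

$$\Delta_J\le\frac{CLR^s}{n^{s-1}K^\sigma}\le CE .$$

There are at most $K(2n+1)\le N$ queries. Only the first query of a call can be uphill, and the first call starts at $y_0$. So at most $K-1\le m$ queries are uphill. ■

## V. THE LOWER BOUND

The hard function is a smoothed maximum, as in [7, 22], with hidden random directions, as in [23]. The new ingredient is the alternation of *ramps* and *walls*. A ramp becomes visible only when the cost has come down to its level. A wall rises across it at a random position. A method that hurries down the ramp hits the wall, with constant probability, in an uphill step.

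### A. The hard function

Let $x_0=0$ and $\phi=0$. We treat the output as an additional query $y_{N+1}$, so the expected number of uphill queries is at most $m+1$. In this section put

$$n=16(m+1),\quad T=\left\lceil\frac{N+1}{m+1}\right\rceil,\quad D=16T+24,\quad \rho=2\sqrt5\,n^{3/2}D .$$

Note that $D\le120N/(m+1)$. Let $\Lambda=1$ if $p=1$, and $\Lambda=1+\ln(2n+1)$ otherwise. The following lemma is proved in the Appendix.

**Lemma 6.** *There is a convex function $\Xi$ on $\mathbb R^{2n+1}$, nondecreasing in each entry, with the following properties.*

1. *$\max_i\xi_i\le\Xi(\xi)\le\max_i\xi_i+1$.*
2. *Entries smaller than $\max_i\xi_i-1$ can be replaced by $-\infty$ without changing $\Xi(\xi)$.*
3. *$\|D^i\Xi\|\le C\Lambda^{i-1}$ for $1\le i\le p$, and $D^p\Xi$ is $C\Lambda^p$-Lipschitz.*

*Values with some entries equal to $-\infty$ are understood as limits.*

Choose a uniformly random orthonormal family $u_0,w_0,\dots,u_{n-1},w_{n-1}$ in $\mathbb R^d$. Independently, choose independent $c_0,\dots,c_{n-1}$, each uniform on $[0,D]$. Define the ramps, the walls and a radial piece by

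$$\begin{aligned}\alpha_j(x)&=-jD-\langle u_j,x\rangle,\\ \beta_j(x)&=-jD+\langle u_j,x\rangle-c_j-\langle w_j,x\rangle,\\ r(x)&=4\sqrt{\rho^2+\|x\|^2}-4\sqrt2\,\rho-2nD .\end{aligned}$$

The hard function is the convex function

$$f=\Xi(r,\alpha_0,\beta_0,\dots,\alpha_{n-1},\beta_{n-1}). \tag{12}$$

By orthonormality and $\rho\ge1$, the inner map in (12) has derivatives of orders $1,\dots,p+1$ bounded by $C$. By the chain rule, $D^pf$ is bounded by $C\Lambda^{p-1}$ and is $C\Lambda^p$-Lipschitz. Interpolating these bounds shows that it is $\nu$-Hölder with constant $L_0=C\Lambda^{s-1}$.

The point $2nD\sum_j(u_j+2w_j)$ has norm $\rho$, and every piece is at most $-2nD$ there. Hence

$$\min f\le-2nD+1. \tag{13}$$

For $\|x\|\ge4\rho$ we have $r(x)\ge2\|x\|+2\rho$, while every ramp and wall is at most $2\|x\|$. In particular, $f$ has a minimizer of norm at most $R_0=4\rho$.

### B. A simulated oracle

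The *nominal value* of a piece is obtained by dropping its own random direction. It is $-jD$ for $\alpha_j$, and $-jD+\langle u_j,x\rangle-c_j$ for $\beta_j$.

The simulated oracle discloses pieces in the order $\alpha_0,\beta_0,\alpha_1,\dots$, together with their directions $u_0,w_0,u_1,\dots$. Let $F$ denote the maximum of $r$ and the disclosed pieces. At a query $y$, as long as the next piece has nominal value at least $F(y)-2$, the oracle discloses it and updates $F$. It then answers according to (12), with the undisclosed pieces replaced by $-\infty$. Nothing is disclosed at a query with $\|y\|\ge4\rho$.

Let $\mathcal G$ be the following event in the simulated run. Whenever $\|y_k\|<4\rho$, every direction undisclosed before query $k$ has inner product at most $1/2$ in absolute value with $y_k$.

**Lemma 7.** *If $d\ge CN^5$, then $\Pr(\mathcal G)\ge15/16$. On $\mathcal G$, the simulated run coincides with the run on $f$. If, in addition, $\beta_{n-1}$ is never disclosed, then the error is at least $nD$.*

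*Proof:* The simulated history before query $k$, including the number of disclosures, is determined by the seed, the $c_j$, and the disclosed directions. Given these, each remaining direction is uniform on the unit sphere of a subspace of dimension at least $d-2n$. Chebyshev's inequality and a union bound give

$$\Pr(\mathcal G^c)\le2n(N+2)\frac{64\rho^2}{d-2n}.$$

Since $n\le16N$ and $\rho^2\le CN^3$, the first claim follows.

Consider a query $y$ after its disclosures are finished. If the next piece is $\alpha_j$, then

$$F(y)>-jD+2. \tag{14}$$

If it is $\beta_j$, then $F(y)$ is at least $\alpha_j(y)$ and exceeds the nominal value of $\beta_j$ by more than $2$. Averaging these two inequalities gives

$$F(y)>-jD-c_j/2+1\ge-(j+1)D+2. \tag{15}$$

Assume $\mathcal G$ and $\|y\|<4\rho$. The next piece is within $1/2$ of its nominal value. For every undisclosed $\alpha_i$, both $\alpha_i(y)$ and $\beta_i(y)$ are at most $-iD+1$. By (14) and (15), all undisclosed pieces are therefore strictly below $F(y)-1$. If $\|y\|\ge4\rho$, the radial piece gives the same conclusion.

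By Lemma 6, the simulated function agrees with $f$ in a neighborhood of $y$. So the two runs coincide, by induction over the queries. The last claim follows from (13)–(15) and $f\ge F$. ■

### C. Crossing a wall

Suppose that $\alpha_j$ is disclosed at query $k$ and $\beta_j$ at query $k+i$. *Stage $j$* consists of the queries $k+1,\dots,k+i$, and is empty if $i=0$. Different stages are disjoint. Call stage $j$ *cheap* if both disclosures occur, $i\le T$, and the stage contains no uphill query.

**Lemma 8.** *For each $j$, the probability that $\mathcal G$ holds and stage $j$ is cheap is at most $3/4$.*

*Proof:* Condition on the seed, on $c_0,\dots,c_{j-1}$, and on the directions up to and including $u_j$. Then $c_j$ is still uniform on $[0,D]$. The conditioning determines whether $\alpha_j$ is disclosed and at which query $k$. We may assume that it is disclosed and that $|\langle u_j,y_k\rangle|\le1/2$, since otherwise the event cannot occur. Add $jD$ to all function values.

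Continue the run hypothetically, disclosing nothing after $\alpha_j$. This continuation does not depend on $c_j$. At its query $k+i$, let $t_i$ be the inner product with $u_j$, let $F_i$ be the value of $F$, and let $f_i$ be the function value returned. Then

$$F_i\ge-t_i,\qquad F_i\le f_i\le F_i+1,\qquad f_0\le3 .$$

The last inequality holds because $F(y_k)\le2$ just before $\alpha_j$ is disclosed, and $\alpha_j(y_k)\le1/2$.

The simulated run makes the same queries up to and including the one that discloses $\beta_j$. If this is query $k+i$, then

$$c_j\le t_i-F_i+2. \tag{16}$$

For $i=0$, this forces $c_j\le2t_0+2\le3$.

Now let $i\ge1$, and suppose that $\mathcal G$ holds and the stage is cheap. The true values at queries $k,\dots,k+i-1$ are $f_0,\dots,f_{i-1}$. The true value at query $k+i$ is at least $f_i$, since $\Xi$ is nondecreasing. It is also at least $\beta_j(y_{k+i})\ge t_i-c_j-1$. As no query of the stage is uphill,

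$$f_0\ge\dots\ge f_i\qquad\text{and}\qquad c_j\ge t_i-f_{i-1}-1. \tag{17}$$

Let $I\le T$ be the largest index in the hypothetical run with $f_0\ge\dots\ge f_I$, and put $g_i=\max\{f_i,-D/2\}$. For $1\le i\le I$, conditions (16), (17) and $c_j\le D$ confine $c_j$ to an interval. If it is nonempty, its length is at most

$$\begin{aligned}f_{i-1}+3+\min\{-F_i,\,D-t_i\}&\le f_{i-1}+3+\min\{-F_i,\,D+F_i\}\\&\le f_{i-1}+3-\max\{F_i,-D/2\}\\&\le g_{i-1}-g_i+4 .\end{aligned}$$

The last expression is nonnegative, so it also covers an empty interval. These bounds telescope. Including the case $i=0$, the possible values of $c_j$ have total measure at most

$$3+g_0-g_I+4T\le D/2+4T+6=3D/4. \qquad ■$$

*Proof of Theorem 1(b):* Let $\mathcal A$ be the event that $\mathcal G$ holds and $\beta_{n-1}$ is disclosed. On $\mathcal A$, each of the $n$ stages is cheap, has more than $T$ queries, or contains an uphill query. At most $(N+1)/T\le m+1$ stages have more than $T$ queries. Taking expectations and using Lemma 8,

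$$n\Pr(\mathcal A)\le\tfrac34n+(m+1)+(m+1)=\tfrac78n .$$

Hence $\Pr(\mathcal G\setminus\mathcal A)\ge1/16$. By Lemma 7, the expected error is at least $nD/16$.

This argument concerns $\mathcal P_s(L_0,R_0)$. Replacing $f(x)$ by $(L/L_0)(R/R_0)^sf(R_0x/R)$ gives a problem in $\mathcal P_s(L,R)$ and preserves uphill queries. The expected error becomes at least

$$\frac{LR^s\,nD}{16L_0R_0^s}\ge\frac{cLR^s}{\Lambda^{s-1}n^{3s/2-1}D^{s-1}}\ge\frac{cE}{\Lambda^{s-1}} .$$

This is an average over the functions (12), so the bound holds for at least one of them. ■

## VI. DISCUSSION

Table I places the result between the classical rates.

**Table I.** Orders of the error, in units of $LR^s$. In the last two rows, our lower bound loses a factor $\ln^{s-1}(m+2)$ when $s>2$.

| Smoothness | Basic descent method | At most $m$ uphill queries | Unrestricted |
|---|---|---|---|
| Lipschitz gradient | $N^{-1}$ | $N^{-1}(m+1)^{-1}$ | $N^{-2}$ |
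| Lipschitz Hessian | $N^{-2}$ | $N^{-2}(m+1)^{-3/2}$ | $N^{-7/2}$ |
| Order $s>1$ | $N^{1-s}$ | $N^{1-s}(m+1)^{-s/2}$ | $N^{1-3s/2}$ |

For $s=2$ and $1<\gamma\le2$, any method with a dimension-independent guarantee $O(LR^2/N^\gamma)$ makes $\Omega(N^{\gamma-1})$ uphill queries in expectation on some problem. This applies however the additional candidate of MFISTA-VA is generated, provided that all evaluations of $f$ are counted. It is consistent with [4], where the trial points of the line searches are not part of the monotone sequence. Richer local information does not help either, because Lemma 7 gives agreement on a whole neighborhood of each query.

The hard functions are not quadratic. Theorem 1(b) therefore says nothing about methods specialized to least-squares data terms, such as the implementation in [5] that reuses matrix products. Algorithm 1 does apply to those problems, with one forward and one adjoint product per iteration. We have not tested it numerically.

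Two questions remain open. We do not know whether the logarithmic gap for $s>2$ can be removed. For $s\ne2$, our upper bound limits uphill queries only, and we do not know whether the same rate is possible with only $m$ rejected queries.

## VII. SUMMARY

For convex problems with a Lipschitz gradient in high dimension, the optimal error with $N$ queries and at most $m$ uphill steps is of order $LR^2/(N(m+1))$, with or without randomization. A proximal-gradient method attains it by giving rejected trials a larger weight than accepted ones. The corresponding law holds for every order of smoothness, up to a logarithmic factor above order two.

## APPENDIX

*Proof of Lemma 6:* Let $M=2n+1$.

For $p=1$, take the Moreau smoothing

$$\Xi(\xi)=\tfrac12+\max_\pi\left\{\langle\pi,\xi\rangle-\tfrac12\|\pi\|^2\right\},$$

where $\pi$ ranges over the probability simplex. Convexity, monotonicity and property 1 are immediate. The gradient is the projection of $\xi$ onto the simplex, which gives property 3. Its entries are $\max\{\xi_i-t,0\}$ for some $t\ge\max_i\xi_i-1$, which gives property 2.

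For $p\ge2$, we truncate the softmax function. Softmax is also used for higher-order lower bounds in [24]. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put

$$\eta(z)=e^z\chi(z+\ln M),\qquad H(z)=\int_{-\infty}^z\eta,\qquad \Xi_0(\xi)=\min_t\Big\{t+\sum_iH(\xi_i-t)\Big\}.$$

Then $\eta'\ge\eta$, and therefore $0\le H\le\eta$. Considering $z\ge-\ln M$ and $z<-\ln M$ separately gives

$$|\eta^{(l)}|\le C(\eta+1/M)\qquad(0\le l\le p). \tag{18}$$

The function $\Xi_0$ is nondecreasing, and it is convex as a partial minimum of a convex function. The minimizing $t$ is the unique solution of $\sum_i\eta(\xi_i-t)=1$. Since $\eta(0)=1$ and $\eta(-\ln M)=1/M$, it lies between $\max_i\xi_i$ and $\max_i\xi_i+\ln M$. Thus

$$\max_i\xi_i\le\Xi_0(\xi)\le\max_i\xi_i+\Lambda .$$

Entries below $\max_i\xi_i-\Lambda$ contribute neither to the equation for $t$ nor to the value.

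Now restrict to a line $\xi+\theta\zeta$ with $\|\zeta\|\le1$, and put

$$\Phi(\theta,t)=\sum_i\eta(\xi_i+\theta\zeta_i-t).$$

On the curve $\Phi=1$ we have $|\partial_t\Phi|\ge1$. By (18), all partial derivatives of $\Phi$ up to order $p$ are bounded there by $C$. Implicit differentiation therefore bounds the first $p$ derivatives of $t(\theta)$ by $C$. Moreover,

$$\frac d{d\theta}\Xi_0(\xi+\theta\zeta)=\sum_i\zeta_i\,\eta(\xi_i+\theta\zeta_i-t(\theta)).$$

Differentiating this up to $p$ more times and using (18) bounds the directional derivatives of $\Xi_0$ of orders $1,\dots,p+1$ by $C$. By polarization, the same holds for their operator norms. The function $\Xi(\xi)=\Xi_0(\Lambda\xi)/\Lambda$ has all the required properties. ■
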